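# The Computational Price of Diachronic Embedding for Temporal Knowledge Graph Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal knowledge graphs (KGs) are observed sparsely, so a completion method has to pool evidence across time. Diachronic embedding does this by making each entity feature a function of time, usually a sinusoid. In this paper, we determine how many facts a polynomial-time learner needs in order to benefit. Our lower bounds assume the hardness of sparse noisy linear equations and hold for each fixed number $T$ of timestamps as the number $n$ of entities grows. In a random world with sinusoidal entities, $O(n)$ facts suffice for completion, but the threshold for polynomial time is exactly $nT/2$, the same as if the snapshots were unrelated. A gap persists for noiseless data that a three-dimensional embedding fits with a constant margin. There, sine features cost $\Theta(nT)$ examples in polynomial time, while sigmoid, tanh, ReLU and squared exponential features cost $\Theta(n)$. The lower bounds follow from a reduction of independent interest: the same assumption makes random constraint satisfaction hard for every predicate that contains a pairwise independent linear code. In particular, it implies Feige's random $k$-AND hypothesis.

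## 1 Introduction

A temporal knowledge graph (KG) is a collection of dated facts such as $(\mathsf{Ana},\mathsf{Visited},\mathsf{Lisbon},2019)$. Most true facts go unrecorded, and temporal KG completion (TKGC) asks for the missing ones. A typical entity takes part in few recorded facts at any one timestamp. What is known about $\mathsf{Ana}$ at other times must therefore be brought to bear on 2019.

Goel et al. [15] proposed *diachronic embedding (DE)* for this purpose. Each temporal feature of an entity has the form $a\,\sigma(wt+b)$, with $\sigma=\sin$ by default, so three numbers describe its whole history. They proved that one resulting model is fully expressive, compared several activations experimentally, and left open which embedding functions suit which KGs. Expressivity says that a world can be represented. It leaves open whether an algorithm can infer that world from a sparse sample.

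Counting parameters suggests that about $n$ facts should suffice for $n$ entities, whereas completing $T$ snapshots separately takes about $nT$. In this paper, we show that for sine features this saving exists statistically but is unavailable to efficient algorithms, under a standard assumption. The result covers every learner, whatever its architecture, and for uniformly sampled facts it gives the exact threshold. For all the other activations tried in [15], we give an efficient learner that obtains the full saving.

The obstacle is that the phases of a random sinusoid at any two times are independent, although two of them determine all the others. We prove that every linear structure of this kind can be hidden from efficient algorithms. This is an average-case counterpart, over prime fields, of Chan's theorem on approximation resistance [9]. To our knowledge, its consequences for random constraint satisfaction had previously been stated only as separate hypotheses.

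## 2 Background and Notation

**Notation:** We write $[M]=\{1,\dots,M\}$ and $\mathbb F_p$ for the integers modulo a prime $p$. The noise distribution $\chi_\eta$ returns $0$ with probability $1-\eta$ and a uniform element of $\mathbb F_p$ otherwise. Limits are taken as the instance grows with $p$, $T$ and $\eta$ fixed. *With high probability (w.h.p.)* means with probability $1-o(1)$. An algorithm is *efficient* if it runs in randomized polynomial time, where the polynomial may depend on the fixed parameters. Two distributions are *indistinguishable* if every polynomial-size circuit family accepts them with probabilities differing by $o(1)$.

**Temporal Knowledge Graph (Completion):** There are $n$ entities, a set of relations, and $T$ timestamps, which are $0,\dots,T-1$ unless stated otherwise. A *world* is a set of true tuples $(v,r,u,t)$. A learner sees a sample and answers a fresh query. The *snapshot* at time $t$ is the multigraph of the entity pairs sampled at $t$.

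**Diachronic Embedding:** Entity $v$ has a vector $z_v^t\in\mathbb R^d$ at time $t$. Each coordinate is either static or of the form

$$z_v^t[i]=a_v[i]\,\sigma(w_v[i]\,t+b_v[i]). \tag{1}$$

DE-DistMult gives a tuple the score $\phi(v,r,u,t)=\sum_i z_v^t[i]\,z_r[i]\,z_u^t[i]$. DE-SimplE uses separate head and tail vectors and averages two such scores.

**Sparse Noisy Equations:** Let $s\in\mathbb F_p^N$ be a uniform secret. A *planted equation* is a pair $(f,\ f\cdot s+e)$, where $f$ is uniform among the vectors with exactly $k$ nonzero entries and $e\sim\chi_\eta$. In a *null equation* the second component, called the label, is uniform and independent of $f$. Equations are drawn independently given $s$.

**Assumption 1 (for the prime $p$).** *For all constants $k\ge3$, $\eta\in(0,1)$ and $\varepsilon>0$, a list of $\lfloor N^{k/2-\varepsilon}\rfloor$ planted equations is indistinguishable from a list of as many null equations.*

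For $p=2$ this is the noisy $k$-XOR, or sparse LPN, conjecture [1, 6, 8, 14]. Versions over larger fields are used in cryptography [12]. The exponent $k/2$ matches the known algorithms [2] and sum-of-squares lower bounds [17].

## 3 Existing Approaches

This section collects the known tools used in our proofs.

**Propagation along paths (static) [13]:** Consider a multigraph on $n$ vertices with $(1+o(1))cn/2$ independent uniform edges. W.h.p. it has $(e^{-c}+o(1))n$ isolated vertices. If $c<1$, w.h.p. every component has $O(\log n)$ vertices. If $c>1$, w.h.p. the largest, or *giant*, component has $(\beta+o(1))n$ vertices, where $\beta>0$ solves $\beta=1-e^{-c\beta}$.

**Max-norm completion (static) [24]:** Fix $m$ pairs $(j_i,j_i')\in[n']^2$ and let $\xi_1,\dots,\xi_m$ be independent uniform signs. With the supremum over vectors $x_j,x'_j$ in the unit ball of a Hilbert space,

$$\mathbb E\sup\sum_{i=1}^m\xi_i\langle x_{j_i},x'_{j'_i}\rangle=O(\sqrt{mn'}). \tag{2}$$

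This follows from Grothendieck's inequality and the maximal inequality for the $4^{n'}$ sign assignments. By the contraction lemma [22], applying a $K$-Lipschitz function to each inner product multiplies the bound by at most $K$.

**Combining equations [7, 8]:** Equations with overlapping left-hand sides can be combined so that shared variables cancel. Bresler and Harbuzova [8] do this with pairs of equations to reduce between XOR problems. We combine $T$ equations at once, in a pattern prescribed by a code.

**Learners as distinguishers [11]:** No learner predicts independent random labels. A learner that succeeds on planted labels therefore distinguishes them from random ones.

## 4 Hiding Temporal Structure

We first treat the possible histories of an entity as the words of a code.

**Definition 1.** For $T\ge2$, a subspace $C\subseteq\mathbb F_p^T$ is a *pairwise independent code* if its projection onto any two distinct coordinates is all of $\mathbb F_p^2$.

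The main example is $\{(wt+b)_{t\in\mathbb F_p}:w,b\in\mathbb F_p\}$. Its words are the phase histories of the sinusoids $\sin(2\pi(wt+b)/p)$.

**Definition 2.** A *record* is a pair $(\alpha,y)$ with *addresses* $\alpha\in[M]^T$ and values $y\in\mathbb F_p^T$. *Null records* are independent and uniform. *Planted records* share a uniform hidden vector $\mu\in\mathbb F_p^M$ of *masks*. For each one, independently, $\alpha$ is uniform, $x$ is uniform in $C$, $e\sim\chi_\eta^{\otimes T}$, and

$$y[t]=x[t]+e[t]+\mu[\alpha[t]]. \tag{3}$$

Think of a record as an entity with history $x+e$. Two entities with the same address at time $t$ can be compared at that time, since the mask cancels.

**Theorem 1 (Pseudorandomness).** *Suppose Assumption 1 holds for $p$. For every pairwise independent code $C\subseteq\mathbb F_p^T$ there is $\delta>0$ such that, for every $\eta\in(0,1)$ and $n\le M^{1+\delta}$, $n$ planted records are indistinguishable from $n$ null records as $M\to\infty$.*

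All proofs are in Appendix A. To prove this theorem, we cut each sparse equation into two slightly unequal parts. Shorter parts recur often and serve as masks. Longer parts almost never recur, but they are dense enough that we can find $T$ of them whose values form a codeword whatever the secret is. Pairwise independence lets us find many such $T$-tuples without using any equation twice.

### 4.1 Random Constraint Satisfaction

Given a predicate $P\subseteq\mathbb F_p^T$, read a record as the constraint $(y[t]-\mu[\alpha[t]])_t\in P$ on $M$ unknowns $\mu$. Null records then form a uniformly random instance. The *value* of an instance is the largest fraction of constraints that one assignment satisfies.

**Proposition 1.** *Suppose Assumption 1 holds for $p$. In each case below there is $\delta>0$ such that random instances with $\lfloor M^{1+\delta}\rfloor$ constraints, whose value is $|P|/p^T+o(1)$ w.h.p., are indistinguishable from instances that w.h.p. have the stated value.*

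1. *$P$ contains a coset of a pairwise independent code, and the value is at least $1-\varepsilon$, for any fixed $\varepsilon>0$.*
2. *$p=2$, $P=\{0\}$, $T\ge2$, and the value is at least $1/(3T)$.*

The first case gives the hypothesis of O'Donnell et al. [21] for codes over prime fields, and the corresponding cases of the hypothesis of Barak, Kindler and Steurer [5]. In the second case each constraint is a conjunction of $T$ literals. Feige's random AND hypothesis [14] says that no efficient algorithm certifies that such random instances have value below $2^{-O(\sqrt T)}$. It is the basis of a hardness result for densest subgraph [3], and by Proposition 1 it follows from the noisy XOR conjecture.

### 4.2 A Model-Agnostic Learner

Our positive result depends only on how far the entities move. A *task* is a distribution over examples $(v,u,t,y)$, where $y\in\{\pm1\}$ says whether a fixed relation holds. The *error* of a learner is its probability of mislabeling a fresh example, averaged over its sample.

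**Proposition 2.** *Let $\lambda,\varepsilon\in(0,1]$. Suppose there are vectors $z_v^t$ of norm at most $1$ and a matrix $Z$ of operator norm at most $1$ such that $y\,(z_v^t)^{\mathsf T}Zz_u^t\ge\lambda$ almost surely and*

$$\sum_v\sum_t\|z_v^{t+1}-z_v^t\|\le\Lambda.$$

*Then an efficient learner achieves error at most $\varepsilon$ from $O\big(n/(\lambda\varepsilon)^2+\Lambda/(\lambda^4\varepsilon^3)\big)$ examples.*

This covers DistMult, SimplE and RESCAL scores with any embedding function. The learner cuts each entity's history into short blocks and treats each block as a static entity.

## 5 Results for Temporal Completion

### 5.1 An Exact Threshold

**Definition 3.** In a *cyclic world*, $T=p$ is prime, and both timestamps and relations are elements of $\mathbb F_p$. Each entity has independent uniform parameters $w_v,b_v\in\mathbb F_p$ and phases

$$\theta_v(t)=w_vt+b_v+e_{v,t},$$

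with independent $e_{v,t}\sim\chi_\eta$. The tuple $(v,r,u,t)$ is true if and only if $\theta_u(t)-\theta_v(t)=r$.

Without noise, the true tuples are those maximizing $\cos(2\pi(\theta_u(t)-\theta_v(t)-r)/p)$. Expanding the cosine gives a DE-SimplE score of dimension four.

A *query* is a uniform triple $(v,u,t)$ with $v\ne u$, and its answer is the relation that holds. The learner receives $m$ independent queries with their answers. Its *accuracy* is the probability that it answers one more correctly. Guessing has accuracy $1/p$.

**Theorem 2 (Threshold).** *Fix $\eta\in(0,1)$ and $\varepsilon>0$, and let $n\to\infty$.*

1. *There is $K=K(\varepsilon)$, independent of $T$, such that a learner with unlimited time reaches accuracy $1-6\eta-\varepsilon$ from $m=Kn$ facts.*
2. *If $m=\lfloor cnT/2\rfloor$ with $c>1$, an efficient learner has accuracy $1/p+\Omega(1)$. If $T$ is large enough in terms of $c$ and $\varepsilon$, an efficient learner reaches accuracy $1-6\eta-\varepsilon$.*
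3. *If $m=\lfloor cnT/2\rfloor$ with $c<1$ and Assumption 1 holds for $p$, every efficient learner has accuracy at most $1/p+o(1)$.*

Thus, for small noise and many timestamps, efficient accuracy jumps from chance to almost one at $nT/2$ facts. If all phases were independent, prediction would begin to beat chance at the same point. The sinusoidal structure lowers the statistical threshold by a factor of order $T$ and leaves the computational threshold where it was.

### 5.2 Comparative Study of Activation Functions

Theorem 2 needs positive noise, since otherwise Gaussian elimination applies. When labels are binary and the query distribution is arbitrary, hardness holds even for data that the model fits perfectly.

Call a task *$\sigma$-realizable* if some $d$-dimensional DE-DistMult embedding with activation $\sigma$ satisfies $y\,\phi\ge\lambda$ almost surely, with $\|z_v^t\|\le1$ at all timestamps and $\|z_r\|_\infty\le1$. Any split into temporal and static features is allowed. The *sample complexity* is the number of examples needed for error at most $1/10$ on every such task.

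**Theorem 3 (Activation functions).** *Fix $d\ge3$ and $0<\lambda\le1/5$. For each $T\ge16$ and all large $n$, the sample complexities are those in Table 1, with constants depending only on $d$ and $\lambda$. Only the lower bound $\Omega(nT)$ is conditional. It requires Assumption 1 for one prime in $(T/2,T]$.*

**Table 1:** Sample complexity of TKGC.

| Activation | Unlimited time | Polynomial time |
|---|---|---|
| Sigmoid, tanh, (leaky) ReLU, squared exponential | $\Theta(n)$ | $\Theta(n)$ |
| Sine | $O(n\log T)$ | $\Theta(nT)$ |

Goel et al. chose sine because a single feature can switch on and off many times. They also found that the squared exponential performed about as well. Theorem 3 separates the two in the worst case: an efficient learner pays for every switch, however few parameters describe them.

### 5.3 Model Variants

The next result makes the dependence on the number of switches explicit. It also shows that the binary assumption suffices when timestamps need not be equally spaced.

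**Proposition 3.** *Consider sine features in the setting of Theorem 3.*

1. *If all frequencies satisfy $|w|\le\omega$, where $0<\omega\le\pi$, then under Assumption 1 for all primes the polynomial-time sample complexity is $\Theta(n(1+\omega T))$.*
2. *Under Assumption 1 for $p=2$ alone, for every $T=2^\ell\ge2$ there is a set of $T$ integer timestamps on which it is $\Theta(nT)$.*

## 6 Related Work

**Temporal KG Embedding:** Later models include tensor factorizations [18] and box embeddings [20]. The guarantees in [15, 20] concern which worlds and rules a model can represent. Ours concern what can be inferred efficiently from a sample.

**Local Learning:** The closest learning results are on online local learning [10], where each of $n$ items has one of $L$ labels and queries concern pairs. Awasthi et al. [4] showed that efficient regret grows like $\sqrt L$ rather than $\sqrt{\log L}$, using planted clique and planted dense subgraph. Their hard instances have polynomially many labels and payoffs read from the input graph. Ours use the fixed score of an embedding model and, in Theorem 2, uniform queries. Other tradeoffs between samples and time are known for sparse halfspaces [11] and tensor completion [6].

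**Periodic Features and Synchronization:** Song et al. [23] proved lattice-based hardness for a periodic neuron with high-dimensional input. Here the input is a single timestamp, and one entity alone could be fitted by enumeration. The difficulty comes from the interaction between entities. Cyclic worlds resemble multi-frequency synchronization, for which lower bounds in dense models have been obtained in the low-degree framework [16, 19].

**Pairwise Independent Predicates:** Chan [9] proved worst-case approximation resistance for pairwise independent subgroups. Kothari et al. [17] proved sum-of-squares lower bounds for random instances of all predicates that support a pairwise uniform distribution. Theorem 1 is conditional and limited to linear codes, but it applies to random instances and to all efficient algorithms.

## 7 Conclusion

We determined the polynomial-time sample complexity of diachronic embedding for each activation considered by its authors, and found an exact threshold for sinusoidal worlds. The lower bounds come from one reduction that hides any pairwise independent code. They rely on Assumption 1 and keep $T$ fixed as $n$ grows, so they make no claim about a particular benchmark. Two questions remain open: whether the threshold persists when $T$ is a power of $n$, and whether Theorem 1 extends to pairwise independent distributions that are not linear.

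## References

[1] M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.

[2] S. R. Allen, R. O'Donnell, D. Witmer. How to refute a random CSP. FOCS, 2015.

[3] N. Alon, S. Arora, R. Manokaran, D. Moshkovitz, O. Weinstein. Inapproximability of densest κ-subgraph from average case hardness. Manuscript, 2011.

[4] P. Awasthi, M. Charikar, K. A. Lai, A. Risteski. Label optimal regret bounds for online local learning. COLT, 2015.

[5] B. Barak, G. Kindler, D. Steurer. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. ITCS, 2013.

[6] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.

[7] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. JACM, 2003.

[8] G. Bresler, A. Harbuzova. Average-case reductions for k-XOR and tensor PCA. arXiv:2601.19016, 2026.

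[9] S. O. Chan. Approximation resistance from pairwise-independent subgroups. JACM, 2016.

[10] P. Christiano. Online local learning via semidefinite programming. STOC, 2014.

[11] A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NeurIPS, 2013.

[12] Q. Dao, Y. Ishai, A. Jain, H. Lin. Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN. CRYPTO, 2023.

[13] P. Erdős, A. Rényi. On the evolution of random graphs. Publ. Math. Inst. Hungar. Acad. Sci., 1960.

[14] U. Feige. Relations between average case complexity and approximation complexity. STOC, 2002.

[15] R. Goel, S. M. Kazemi, M. Brubaker, P. Poupart. Diachronic embedding for temporal knowledge graph completion. arXiv:1907.03143, 2019.

[16] A. Kireeva, A. S. Bandeira, D. Kunisky. Computational lower bounds for multi-frequency group synchronization. Preprint, 2024.

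[17] P. K. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.

[18] T. Lacroix, G. Obozinski, N. Usunier. Tensor decompositions for temporal knowledge base completion. ICLR, 2020.

[19] Z. Li. Algorithmic contiguity from low-degree heuristic II: predicting detection-recovery gaps. arXiv:2604.17410, 2026.

[20] J. Messner, R. Abboud, İ. İ. Ceylan. Temporal knowledge graph completion using box embeddings. AAAI, 2022.

[21] R. O'Donnell, J. Wright, C. Wu, Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. SODA, 2014.

[22] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[23] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.

[24] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. COLT, 2005.

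## A Proof of Theorems and Propositions

### Theorem 1 (Pseudorandomness)

*Proof.* We give an efficient map that takes planted equations to planted records and null equations to null records, up to total variation $o(1)$.

**Parameters.** Let $g_1,\dots,g_L$ list the words of $C$, each repeated $2T$ times, and put $A_t=\{j:g_j[t]\ne0\}$. Every coordinate of a uniform codeword is uniform, so all the sets $A_t$ have the same size $h\ge2T$. For $t\ne t'$, some codeword vanishes at $t$ but not at $t'$. Hence

$$|A_t\cup A_{t'}|\ge h+2T. \tag{4}$$

Set

$$k=2h-2,\qquad \delta=\frac1{5(h-2)},\qquad N=\lceil M^{1/(h-2)}\rceil.$$

Records can be discarded, so we may take $n=\lfloor M^{1+\delta}\rfloor$. Then $M=\Theta(N^{h-2})$ and $n\le N^{h-2+1/5}$.

Use a secret with $(L+h-2)N$ variables, divided into blocks $s_1,\dots,s_L,s'_1,\dots,s'_{h-2}\in\mathbb F_p^N$. Draw a Poisson number of $k$-sparse equations with mean $N^{h-3/2}=N^{k/2-1/2}$. W.h.p. this is fewer than Assumption 1 allows with $\varepsilon=1/4$.

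**Slots and addresses.** Identify $[M]$ with a set of $M$ tuples in $[N]^{h-2}$. For such a tuple $q$, let $\nu[q]=\sum_l s'_l[q_l]$. A *slot* is a pair $(t,\iota)$ with $\iota\in[N]^{A_t}$. An equation has slot $(t,\iota)$ and address $q$ if its left-hand side is the linear form

$$\sum_{j\in A_t}g_j[t]\,s_j[\iota_j]+\nu[q]. \tag{5}$$

These forms have exactly $k$ nonzero coefficients. They are all distinct, because the sets $A_t$ are distinct. Equations of any other form are ignored.

There are $\Theta(N^k)$ possible left-hand sides, and each slot accounts for $M$ of them. By Poisson splitting, the slots are occupied independently with a common probability

$$\rho=\Theta\big(N^{h-3/2}\,M\,N^{-k}\big)=\Theta(N^{-3/2}).$$

**Finding codewords.** A tuple $i\in[N]^L$ determines the $T$ slots $(t,i|_{A_t})$. Call it *full* if all of them are occupied. Draw $R$ independent uniform tuples, where $2n\le R\rho^T\le3n$. This number is polynomial in $N$. Let $X$ count the full ones, so $\mathbb EX=R\rho^T$.

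Take two of the draws and let $S$ be the set of timestamps at which they share a slot. For a fixed set $S_0$, the probability that $S=S_0$ is at most $N^{-|\bigcup_{t\in S_0}A_t|}$. Given the two tuples, both are full with probability $\rho^{2T-|S|}$. So the probability that both are full and share a slot is at most $\rho^{2T}\kappa$, where

$$\kappa=\sum_{S_0\ne\emptyset}N^{-|\bigcup_{t\in S_0}A_t|}\,\rho^{-|S_0|}.$$

A singleton contributes $O(N^{-h+3/2})$ to this sum. By (4), any larger set contributes $O(N^{-h-2T+3T/2})$. Thus $\kappa=O(N^{-h+3/2})$ and $n\kappa=O(N^{-3/10})$.

It follows that $\operatorname{Var}X\le\mathbb EX+(\mathbb EX)^2\kappa=O(n)$, so $X\ge3n/2$ w.h.p. The expected number of pairs of full tuples that share a slot is at most $(\mathbb EX)^2\kappa=o(n)$. Delete one member of each such pair. W.h.p. at least $n$ full tuples remain, and no two share a slot. Keep the first $n$.

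**Output.** Draw one uniform $\mu'\in\mathbb F_p^M$. For each kept tuple $i$, draw a fresh uniform $x'\in C$. For each $t$, take the first equation in slot $(t,i|_{A_t})$, and let $\alpha[t]$ be its address and $y_0[t]$ its label. Output the record $(\alpha,y)$ with

$$y[t]=y_0[t]+x'[t]+\mu'[\alpha[t]].$$

The selection of equations depends only on their slots and on the drawn tuples, and no equation is used twice. Given this information, the selected addresses are independent and uniform, and the selected noise terms are independent with law $\chi_\eta$.

In the null case the labels are independent and uniform, so the output consists of null records. In the planted case, (5) gives

$$y[t]=\Big(x'+\sum_{j=1}^L s_j[i_j]\,g_j\Big)[t]+e[t]+(\mu'+\nu)[\alpha[t]].$$

The sum over $j$ is a word of $C$. Conditional on the secret, the equations and the tuples, the vectors in the first bracket are therefore independent uniform codewords, and $\mu'+\nu$ is an independent uniform mask vector. This is the planted distribution (3). ∎

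### Proposition 1

*Proof.* Under null records, a fixed assignment satisfies each constraint independently with probability $|P|/p^T$. Since $n/M\to\infty$, Hoeffding's inequality and a union bound over the $p^M$ assignments give the stated value.

For the first case, suppose $x_0+C\subseteq P$. Add $x_0$ to the values of every record, which preserves the null distribution. In the planted case, $\mu$ satisfies every constraint whose noise vector is zero. W.h.p. these form a fraction at least $(1-\eta)^T-o(1)$. Choose $\eta$ small and apply Theorem 1.

For the second case, let $\ell=\lceil\log_2(T+1)\rceil$. Let $C$ consist of the evaluations of all linear functions at $T$ distinct nonzero points of $\mathbb F_2^\ell$. This code is pairwise independent, and $|C|\le2^\ell\le2T$. The planted assignment satisfies each constraint with $x=0$ and $e=0$. W.h.p. these form a fraction at least $(1-\eta)^T/(2T)-o(1)$, which exceeds $1/(3T)$ for small $\eta$. ∎

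### Proposition 2

*Proof.* Use $2m-1$ training examples together with the test query, and place the test query at a uniform position among the last $m$. Only the first $m$ labels will be read.

Sort the occurrences of each entity by time, breaking ties at random. Cut each list into consecutive blocks of $B$ occurrences, the last possibly shorter. There are $n'\le n+4m/B$ blocks, and their construction is symmetric in the $2m$ queries.

Give each block $j$ two vectors $x_j,x'_j$ in the unit ball. If query $i$ has head block $j_i$ and tail block $j'_i$, put

$$f_i=\langle x_{j_i},x'_{j'_i}\rangle,\qquad \mathrm{loss}_i=\max(0,\,1-2y_if_i/\lambda).$$

Minimize the average loss on the first $m$ examples to within $\varepsilon/4$. This is a semidefinite program in the Gram matrix of the vectors. Predict the sign of $f_i$ at the test query.

To bound the optimum, let $x_j$ be the true entity vector at the first occurrence in block $j$, and let $x'_j=Zx_j$. Call a block *unsteady* if its entity travels more than $\lambda/4$ during the block's time span. The spans of one entity's blocks overlap only at endpoints, so at most $4\Lambda/\lambda$ blocks are unsteady. A query with two steady blocks has $y_if_i\ge\lambda/2$ and hence zero loss. At most $4\Lambda B/\lambda$ queries remain, each with loss at most $3/\lambda$. The optimum is therefore at most $12\Lambda B/(\lambda^2m)$.

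Next, swap examples $i$ and $m+i$ independently with probability $1/2$ for each $i\le m$. This preserves the joint law of the examples and their blocks. So the expected supremum, over all choices of vectors, of the second half's average loss minus the first half's is at most the sum of two Rademacher averages. By (2) and contraction, this sum is $O(\lambda^{-1}\sqrt{n'/m})$.

The loss dominates the classification error, and the test query is a uniform member of the second half. The error is thus at most

$$\frac\varepsilon4+\frac{12\Lambda B}{\lambda^2m}+O\Big(\frac1\lambda\sqrt{\frac nm+\frac4B}\Big).$$

Take $B$ to be a large constant times $(\lambda\varepsilon)^{-2}$, and then $m$ of the stated order. ∎

### Theorem 2 (Threshold)

*Proof of part 1.* We may assume $\varepsilon<1$. Put $\zeta=\varepsilon/4$. The learner finds parameters $(w'_v,b'_v)_v$ whose noiseless answers match the most observed facts, and predicts with them.

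W.h.p. the true parameters mismatch at most a fraction $2\eta+o(1)$ of the sample. So the noiseless answers of the two parameter sets differ on at most a fraction $4\eta+o(1)$ of the sample. We show that w.h.p. they differ on at most a fraction $4\eta+3\zeta+o(1)$ of all queries. Noise affects the test query with probability at most $2\eta$, so this proves the claim.

If $p\le2^{2/\zeta}$, there are at most $2^{4n/\zeta}$ parameter sets. Hoeffding's inequality and a union bound give the assertion for $K$ depending only on $\zeta$.

Suppose $p>2^{2/\zeta}$. Partition the entities into classes according to $\Delta_v=(w'_v-w_v,\ b'_v-b_v)$. The two parameter sets agree on every query inside a class. For a pair in different classes they agree at no more than one timestamp; call such an agreement *accidental*. For fixed $\Delta$, the probability of at least $\zeta m$ accidental agreements in the sample is at most $2^mp^{-\zeta m}\le p^{-\zeta m/2}$. If $K\ge5/\zeta$, a union bound excludes this for all $p^{2n}$ choices of $\Delta$. Hence at most a fraction $4\eta+\zeta+o(1)$ of the sampled queries join different classes.

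For $K\ge1/\zeta^2$, Hoeffding's inequality shows that w.h.p. each of the $2^n$ cuts of the entity set is crossed by the same fraction of sampled queries as of all queries, up to $\zeta$. Assign each class to a random side of a cut. A query joining different classes crosses with probability $1/2$, and no other query crosses. Averaging over the cut, the fraction of all queries that join different classes exceeds the sampled fraction by at most $2\zeta$. This proves the assertion.

*Proof of part 2.* W.h.p. each snapshot has $(1+o(1))cn/2$ edges, and so has a giant component of size $(\beta+o(1))n$. Adding signed answers along a path gives the exact phase difference between its ends. Answer in this way when the test entities are connected in their snapshot, and guess uniformly otherwise. The accuracy is at least $1/p+(1-1/p)\beta^2-o(1)$.

For the second claim, propagate from a root of each giant. This gives values $y_v[t]=\theta_v(t)+\mu_t$ for all $v$ in the giant at time $t$, with one unknown offset $\mu_t$. Given their sizes, the giants are independent uniform subsets of the entities, and they are independent of the phases.

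For $t\notin\{0,1\}$, w.h.p. $\Omega(n)$ entities lie in the giants at times $0$, $1$ and $t$. For each of them,

$$y_v[t]-(1-t)y_v[0]-t\,y_v[1]=\tilde\mu_t+\big(e_{v,t}-(1-t)e_{v,0}-t\,e_{v,1}\big),$$

where $\tilde\mu_t=\mu_t-(1-t)\mu_0-t\mu_1$. The last bracket is independent across entities. Its law is a mixture of the point mass at zero, with weight $(1-\eta)^3$, and the uniform distribution. A plurality vote therefore recovers $\tilde\mu_t$ w.h.p. Also $\tilde\mu_0=\tilde\mu_1=0$.

The corrected value $y_v[t]-\tilde\mu_t$ equals $\theta_v(t)$ plus an affine function of $t$ common to all entities. For each test entity, choose two giants containing it and interpolate a line through its two corrected values. Output the difference of the two lines at the test time.

The common function cancels. So the answer is correct if both entities lie in at least two giants and the at most six noise terms involved vanish. The accuracy is at least $1-6\eta-2T(1-\beta)^{T-1}-o(1)$.

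*Proof of part 3.* Apply Theorem 1 to $C=\{(wt+b)_t\}$ with $n$ records and $M=\lceil n^{1/(1+\delta)}\rceil$. Regard record $(\alpha_v,y_v)$ as entity $v$. In the planted case, $\theta_v=x_v+e_v$ defines a cyclic world that is independent of the addresses.

At each time $t$, the addresses divide the entities into $M$ *groups*. For $u,v$ in the same group, planted records satisfy

$$y_u[t]-y_v[t]=\theta_u(t)-\theta_v(t). \tag{6}$$

We construct uniformly distributed queries that all lie within groups.

Draw $m+1$ independent uniform queries on $n$ dummy vertices, with snapshots $H_t$. Since $c<1$, w.h.p. each $H_t$ has components of size $O(\log n)$ and at least $n/3$ isolated vertices. Reject if this fails.

For each $t$, take $M$ bins whose capacities are the group sizes. Place the components with more than one vertex in order, passing to the next bin whenever the current component does not fit. Each abandoned bin wastes $O(\log n)$ places. The total waste $O(M\log n)=o(n)$ is less than the number of isolated vertices, so the bins do not run out. Fill the remaining places with the isolated vertices. Map each bin to its group by a uniform bijection, and let $\pi_t$ be the resulting map from dummy vertices to entities.

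The packing uses only the dummy queries and the group sizes. Given these, the groups form a uniform ordered partition with those sizes, independently for each $t$. So the maps $\pi_t$ are independent uniform bijections, independent of the dummy queries.

Relabel the queries at time $t$ by $\pi_t$. Up to total variation $o(1)$, this gives $m+1$ independent uniform queries, independent of the phases. Each lies within a group. Attach the answer $y_u[t]-y_v[t]$ to each query, give the first $m$ answers to the learner, and accept if it predicts the last.

In the planted case, by (6), the acceptance probability equals the learner's accuracy up to $o(1)$. In the null case, all values $y_v[t]$ are independent and uniform given the queries. With probability $1-o(1)$, the ends of the last query lie in different components of the observed snapshot. Adding a constant to the values on one of these components preserves every observed answer and shifts the last one. The last answer is then uniform given the learner's input, so we accept with probability $1/p+o(1)$. By Theorem 1, the two acceptance probabilities differ by $o(1)$. ∎

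### Theorem 3 (Activation functions)

*Proof.* **Efficient upper bounds.** For the activations in the first row of Table 1, each coordinate in (1) consists of at most two monotone pieces. Its values at the timestamps lie in $[-1,1]$, so its total variation over them is at most $4$. Proposition 2 applies with $\Lambda=4dn$. For sine it applies with $\Lambda=2nT$.

**The bound $\Omega(n)$.** Fix an entity $v$ and use the uniform distribution on the $n-1$ queries $(v,u,0)$ with $u\ne v$. One static feature realizes any labeling of them. For a uniformly random labeling, a learner with at most $(n-1)/2$ examples has error at least $1/4$.

**Sine with unlimited time.** A sinusoid on the integers satisfies $x_{t+1}=2x_t\cos w-x_{t-1}$. Thus

$$x_t=x_1U_{t-1}(\cos w)-x_0U_{t-2}(\cos w)\qquad(t\ge2),$$

where $U_j$ is the Chebyshev polynomial of the second kind. For $t<T$, this is an $O(T^3)$-Lipschitz function of $(x_0,x_1,\cos w)\in[-1,1]^3$. Round these triples, the static features and $z_r$ to a grid of spacing $(\lambda/dT)^{O(1)}$, fine enough that no score changes by $\lambda$ or more. This gives a class of $(dT/\lambda)^{O(dn)}$ predictors that contains one with zero error. Any member consistent with $O(dn\log(dT/\lambda))$ examples has the required error.

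**The bound $\Omega(nT)$.** Let $p\in(T/2,T]$ be the prime in the statement, so $p\ge11$, and use only the timestamps $0,\dots,p-1$. Take records and groups as in the proof of Theorem 2, part 3. The noise rate $\eta$ is a small constant chosen below.

In each group at each time, choose a uniform maximum matching. For a matched pair $(v,u,t)$, put $r=y_u[t]-y_v[t]$. Keep the pair if $|\cos(2\pi r/p)|\ge1/2$, and label it with the sign of this cosine. Let $E$ be the set of kept examples, and let the task be uniform on $E$.

Suppose an efficient learner succeeds with at most $nT/20\le np/10$ examples. Run it on this task and test it on one fresh example. If $E$ is empty, count the test as passed.

*Null records.* The values $r$ are independent and uniform. Each label corresponds to a closed arc of length $p/3$, which contains at least $\lfloor p/3\rfloor\ge p/4$ residues. There are at least $p(n-M)/2$ matched pairs, so $|E|\ge np/5$ w.h.p. Given which pairs are kept, the labels are independent and take each value with probability at least $1/4$. The test example is absent from the sample with probability at least $1/2$. The learner therefore errs with probability at least $1/8-o(1)$.

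*Planted records.* Call an entity *bad* if any of its noise terms is nonzero, and *good* otherwise. Entities are bad independently, each with probability at most $\eta p$, and independently of the matchings. Let $H$ be the multigraph of matched pairs with a bad endpoint. We claim that $H$ is a forest with probability at least $0.99$.

The matchings at different times are independent, and each is uniform given its size. One such matching contains $j$ prescribed disjoint pairs with probability at most

$$\prod_{i=0}^{j-1}\frac1{n-2i-1}\le\Big(\frac{6}{n}\Big)^j.$$

Here we used $(n-2i-1)^2\ge(n-2i)(n-2i-1)/2$ and $n(n-1)\cdots(n-2j+1)\ge(n/3)^{2j}$.

A cycle of length $\ell\ge2$ has at most $(np)^\ell$ choices of entities and timestamps. Its edges are all present with probability at most $(6/n)^\ell$. To lie in $H$ it needs at least $\ell/2$ bad entities, which has probability at most $2^\ell(\eta p)^{\ell/2}$. The expected number of cycles in $H$ is thus at most

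$$\sum_{\ell\ge2}\big(12p\sqrt{\eta p}\big)^\ell.$$

Choose $\eta$ to make this at most $0.01$. This proves the claim.

When $H$ is a forest, choose signs $\xi_v$ such that $\xi_u\xi_v$ equals the label of every kept pair in $H$. Let $z_r$ be the all-ones vector, and set

$$z_v^t=\frac2{\sqrt5}\begin{cases}\Big(\cos\frac{2\pi(w_vt+b_v)}p,\ \sin\frac{2\pi(w_vt+b_v)}p,\ \frac{\xi_v}2\Big)&\text{if $v$ is good,}\\[4pt](0,\ 0,\ \xi_v)&\text{if $v$ is bad.}\end{cases}$$

This embedding has two sine features, one static feature, and norm at most $1$. For a kept pair of good entities, (6) gives margin at least $\frac45(\frac12-\frac14)=\frac15$. For a kept pair with a bad endpoint, only the static feature contributes, and the margin is at least $\frac25$.

The task is therefore sine-realizable with probability at least $0.99$, so the learner errs with probability at most $0.11$. Since $0.11<1/8$, this contradicts Theorem 1. ∎

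### Proposition 3

*Proof of part 1.* Each feature has $O(1+\omega T)$ monotone pieces, so Proposition 2 applies with $\Lambda=O(dn(1+\omega T))$.

For the lower bound, let $q=\lceil\pi/\omega\rceil$ and use only the timestamps divisible by $q$. There are $T'\ge\omega T/(2\pi)$ of them. If $T'<16$, the bound $\Omega(n)$ suffices. Otherwise repeat the preceding construction on these timestamps, representing $w_v$ in $(-p/2,p/2)$. The frequencies become $2\pi w_v/(pq)$, which have absolute value at most $\omega$. This gives $\Omega(nT')$.

*Proof of part 2.* The upper bound follows from Proposition 2 after numbering the timestamps in order.

For the lower bound, apply Theorem 1 to the pairwise independent code of affine functions $t\mapsto w\cdot t+b$ on $\mathbb F_2^\ell$. Put $Q=100\ell^2$. Represent $t\in\{0,1\}^\ell$ by the integer timestamp $\tau(t)=\sum_i t[i]Q^i$, and give entity $v$ the frequency $\omega_v=\pi\sum_j w_v[j]Q^{-j}$. Then

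$$\omega_v\tau(t)=\pi\sum_{i,j}t[i]\,w_v[j]\,Q^{i-j}.$$

The terms with $i>j$ are multiples of $2\pi$, and those with $i<j$ total at most $\pi/100$. So $\cos(\omega_v\tau(t)+\pi b_v)$ is within $0.01$ of $(-1)^{w_v\cdot t+b_v}$.

Repeat the lower-bound proof of Theorem 3, keeping every matched pair with label $(-1)^{y_u[t]-y_v[t]}$. For good entities, replace the two temporal coordinates by this cosine and zero. Their product over a good pair has the sign of the label and magnitude at least $1/2$, so the margin is still at least $1/5$. Under null records the labels are independent uniform signs. The remaining estimates hold with $T$ in place of $p$. ∎
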